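\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{rk}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\DeclareMathOperator*{\argm}{argmin}
\DeclareMathOperator*{\minimise}{minimise}

\title{\LARGE\bf Sharp Lower Bounds on the Inner Tolerance of an Augmented Lagrangian Decomposition Algorithm for Regular Semi-Algebraic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
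\maketitle

\begin{abstract}
The two-level algorithm of Hours and Jones combines a method of multipliers, whose penalty $\rho_k$ grows geometrically, with a warm-started block-coordinate descent (BCD) run to a tolerance $\epsilon_k$. It is shown that, once solutions need not be isolated, a convergence guarantee requires a \emph{lower} bound on this tolerance. Consider the smooth semi-algebraic programs over polytopes whose active constraint gradients are linearly independent and whose Lagrangian has a given rational {\L}ojasiewicz exponent $\theta\in[1/2,1)$. Let the BCD use step sizes of order $1/\rho_k$ and stop as soon as it meets the tolerance $\epsilon_k\propto\rho_k^{-a}$, where $a>0$. Then all runs with bounded multipliers converge, on all these programs, if and only if $a\theta<1$. All their local minimisers are stable if and only if $a(2\theta-1)<\theta$. The counterexamples have three variables and one linear equality constraint, and those for the first threshold defeat every inner solver. On one quadratic program, the number of sweeps needed for a KKT residual $\eta$ is $O(\eta^{-1/a})$ for $1\le a<2$, but $\Omega(\eta^{-2})$ for $a\ge2$ and for the original tolerance rule.
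\end{abstract}

\section{Introduction}
\label{sec:intro}
When a non-convex nonlinear program (NLP) is shared between several agents, as in distributed predictive control, a two-level method spends most of its effort in the inner loop, where the agents exchange their iterates. The accuracy of this loop is usually regarded as a matter of cost: a tighter tolerance takes more communication, but is expected to do no harm. Hours and Jones \cite{hj2014} tighten it faster than geometrically. Their algorithm is a method of multipliers with penalty $\rho_k=\rho_0\beta^k$, whose subproblems are solved by a proximal BCD. Using \cite{att2013}, they prove that every inner loop converges if the data are semi-algebraic. For the outer loop, they assume that the multipliers are bounded and that the iterates stay near an isolated KKT point satisfying a second order condition. One may ask whether semi-algebraicity makes isolation unnecessary in the outer loop too. The answer turns out to depend on the tolerance, which must not be too small.

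The classical local theory of multiplier methods \cite{bert1982} has been extended to second order sufficiency alone \cite{fs2012,hs2023}, to noncritical multipliers \cite{iks2015} and to variational sufficiency \cite{rock2023}. These hypotheses give either local uniqueness of the primal solution or a local saddle point of the augmented Lagrangian, and the inner error is only bounded from above. Global analyses such as \cite{ahps2026} concern limit points and boundedness of the multipliers. Convergence of the whole sequence under a {\L}ojasiewicz inequality is known for methods that take one proximal step per multiplier update with a bounded penalty \cite{bst2018,en2023,ldww2026}. Those results do not cover subproblems that carry no proximal anchor and are solved to a tolerance. In the negative direction, oscillating runs appear in \cite{con1991,ks2017,dol2024,wyz2019}, for prescribed choices of the subproblem solutions. The closest is Proposition~1 of Wang, Yin and Zeng \cite{wyz2019}, where exact minimisation with bounded penalties fails on a quadratic program with a segment of solutions. From it we take the idea of an indefinite term that sends the iterate from one end of a segment to the other. To our knowledge, no earlier work identifies a threshold on the tolerance above which such oscillations are impossible.

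We determine two such thresholds. Let $\Pcal_\theta$ be the class of smooth semi-algebraic NLPs over polytopes whose feasible points have linearly independent active gradients and whose KKT pairs have {\L}ojasiewicz exponent $\theta$, a rational number in $[1/2,1)$. Let the BCD use step sizes of order $1/\rho_k$ and stop at the first iterate that meets the tolerance. For $\epsilon_k\propto\rho_k^{-a}$, the guarantees over $\Pcal_\theta$ are exactly as follows, where $\theta/(2\theta-1)=+\infty$ if $\theta=1/2$.
\begin{center}
\begin{tabular}{c|c|c}
 & Runs with bounded multipliers converge & Local minimisers are stable\\ \hline
$0<a<1/\theta$ & always & always\\
$1/\theta\le a<\theta/(2\theta-1)$ & not always & always\\
$a\ge\theta/(2\theta-1)$ & not always & not always
\end{tabular}
\end{center}
In particular, $\epsilon_k\propto1/\rho_k$ is the tightest power rule that is safe when $\theta$ is unknown. With it, and under linear independence, the localisation, isolation, second order and strict complementarity assumptions of \cite{hj2014} can all be dropped. With the rule of \cite{hj2014} they cannot, even for quadratic programs.

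The mechanism can be described informally. Once the directions normal to the constraints have settled, the inner loop minimises approximately the cost minus $\|\hat\mu(z)-\mu\|^2/(2\rho)$, where $\hat\mu(z)$ is the least-squares multiplier. Every multiplier update places the top of this shallow hill under the current iterate. If $\hat\mu$ varies along a set of minimisers, an accurate solver detects the slope and slides away, whereas a less accurate one stops.

Sections \ref{sec:background} and \ref{sec:pb} fix the setting and introduce the counterexamples. Section \ref{sec:out} proves the lower bound that holds for every inner solver. Section \ref{sec:inn} proves the matching convergence theorem and both sides of the stability threshold. A quadratic instance is worked out in Section \ref{sec:ex}.

\section{Background}
\label{sec:background}
Let $J\in C^2(\Rset^n,\Rset)$ and $H\in C^2(\Rset^n,\Rset^r)$, with Jacobian $\nabla H$, and let $\Zcal=\{z\,|\,Az\le b\}$ be a bounded polyhedron. Norms are Euclidean. The normal cone at $z\in\Zcal$ is $\Ncal_\Zcal(z)=\{A^\top\lambda\,|\,\lambda\ge0,\ \lambda^\top(b-Az)=0\}$.

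\begin{definition}[KKT residual]
For $z\in\Zcal$ and $\mu\in\Rset^r$, let $\ell(z,\mu):=J(z)+\mu^\top H(z)$ and
\begin{align*}
\chi(z,\mu):=\dist\big(0,\nabla_z\ell(z,\mu)+\Ncal_\Zcal(z)\big),\qquad
\sigma(z,\mu):=\chi(z,\mu)+\|H(z)\|.
\end{align*}
We call $(z,\mu)$ a \emph{KKT pair} if $\sigma(z,\mu)=0$.
\end{definition}

\begin{definition}[Regular point]
A point $z\in\Zcal$ is \emph{regular} if the rows of $\nabla H(z)$ and the rows of $A$ that are active at $z$ are linearly independent.
\end{definition}
This is stronger than the notion in \cite{hj2014}, which involves $\nabla H$ only.

\begin{definition}[Exponent]
A KKT pair $(z^\ast,\mu^\ast)$ has \emph{exponent} $\theta\in[1/2,1)$ if, for some $C>0$ and all $(z,\mu)\in\Zcal\times\Rset^r$ near it,
\begin{align}
\label{eq:loj}
|\ell(z,\mu)-J(z^\ast)|^\theta\le C\sigma(z,\mu).
\end{align}
Throughout, $\kappa:=(1-\theta)/\theta\in(0,1]$, so that $1+\kappa=1/\theta$.
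\end{definition}

\begin{lem}[{\L}ojasiewicz inequality, Theorem 3.1 in \cite{bdl2007}]
\label{lem:loj}
Let $F$ be a semi-algebraic function that is continuous on its closed domain, and let $0\in\partial F(\bar v)$. There exist $\theta\in[1/2,1)$ and $C>0$ such that $|F(v)-F(\bar v)|^\theta\le C\dist(0,\partial F(v))$ for all $v$ in the domain near $\bar v$.
\end{lem}

\section{Problem formulation}
\label{sec:pb}
As in \cite{hj2014}, the local and coupling terms of $N$ agents are gathered in one NLP,
\begin{align}
\label{eq:nlp}
\minimise_z~J(z)\quad\text{s.t.}\quad H(z)=0,\quad z\in\Zcal=\Zcal_1\times\dots\times\Zcal_N,
\end{align}
where $\Zcal_i$ is the polytope of agent $i$.

\begin{ass}[Data]
\label{ass:data}
$J$ and $H$ are semi-algebraic and of class $C^2$.
\end{ass}

\begin{rk}
\label{rk:exp}
By Lemma \ref{lem:loj}, applied to $\ell$ on $\Zcal\times\Rset^r$, every KKT pair has an exponent. If $J$ is quadratic and $H$ affine, one can take $\theta=1/2$. Indeed, on the relative interior of each face of $\Zcal\times\Rset^r$ containing $(z^\ast,\mu^\ast)$, the function $\ell$ is a quadratic $Q$ whose gradient along the face satisfies $\|\nabla Q\|\le\sigma$. Either $\nabla Q(z^\ast,\mu^\ast)\ne0$, or $|Q-J(z^\ast)|\le C\|\nabla Q\|^2$.
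\end{rk}

The class $\Pcal_\theta$ consists of the NLPs \eqref{eq:nlp} satisfying Assumption \ref{ass:data} whose feasible points are all regular and whose KKT pairs all have exponent $\theta$. Our lower bounds come from one family with three scalar agents. Given a rational $\theta\in[1/2,1)$ and parameters $1\le\gamma\le K$, set
\begin{align*}
D:=(7K)^{1/\kappa}\ge7K,\qquad m:=1+1/\kappa\ge2,\qquad f(w):=\frac{\gamma}{m}\Big|\frac w\gamma\Big|^m,
\end{align*}
so that $f'(w)=\sgn(w)|w/\gamma|^{1/\kappa}$, and consider
\begin{align}
\label{eq:ex}
\minimise_{z=(x,w,y)}~f(w)+(x+w)y\quad\text{s.t.}\quad y=0,\quad|x|\le D,\quad|w|\le D,\quad|y|\le7D.
\end{align}
The cost is quadratic for $\theta=1/2$ and a quartic polynomial for $\theta=3/4$.

\begin{lem}[Solutions of the example]
NLP \eqref{eq:ex} belongs to $\Pcal_\theta$. Its KKT pairs are $((x,0,0),-x)$ with $|x|\le D$, and each of them gives a global minimiser.
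\end{lem}
\begin{proof}
At a feasible point the bounds on $y$ are inactive, so the point is regular. Stationarity in $w$ forces $w=0$, and stationarity in $y$ then gives $\mu=-x$. Near a KKT pair the bounds on $w$ and $y$ are inactive. Hence $|x+w+\mu|$, $|y|$ and $|f'(w)|$ are at most $\sigma$, and $|\ell|=|f(w)+(x+w+\mu)y|\le\gamma\sigma^{1/\theta}+\sigma^2$.
\end{proof}

\section{Outer loop: Oscillation under tight tolerances}
\label{sec:out}
The augmented Lagrangian is $L_\rho(z,\mu):=\ell(z,\mu)+\frac\rho2\|H(z)\|^2$. Its gradient in $z$ is that of $\ell$ at the multiplier $\mu+\rho H(z)$.

\subsection{Algorithm description}
Algorithm \ref{alg:out} is the outer loop of \cite{hj2014} with a general tolerance sequence. The final stopping test is omitted, since we study the infinite sequence.

\begin{algorithm}[h!]
\caption{\label{alg:out}Method of multipliers}
\begin{algorithmic}
\State \textbf{Input:} $z_0\in\Zcal$, $\mu_0\in\Rset^r$, penalties $\rho_k=\rho_0\beta^k$ with $\rho_0,\beta>1$, non-increasing tolerances $\epsilon_k>0$.
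\For{$k=0,1,\ldots$}
\State Starting from $z_k$, find $z_{k+1}\in\Zcal$ with $\dist\big(0,\nabla_zL_{\rho_k}(z_{k+1},\mu_k)+\Ncal_\Zcal(z_{k+1})\big)\le\epsilon_k$
\State $\mu_{k+1}\leftarrow\mu_k+\rho_kH(z_{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

The inner test is equivalent to $\chi(z_{k+1},\mu_{k+1})\le\epsilon_k$. Our results are expressed through the two ratios
\begin{align}
\Gamma_k:=\rho_k^{1+\kappa}\epsilon_k,\qquad\Lambda_k:=\rho_k\epsilon_k/\epsilon_{k-1}^\kappa.
\end{align}
The \emph{power rule} $\epsilon_k=\epsilon_0\beta^{-ak}$, with $a>0$, has $\Gamma_k\propto\rho_k^{1/\theta-a}$ and $\Lambda_k\propto\rho_k^{1-a(2\theta-1)/\theta}$. The \emph{original rule} $\epsilon_{k+1}=\epsilon_k/\rho_k$ of \cite{hj2014} has $\Gamma_k\to0$ and $\Lambda_k=\beta\epsilon_{k-1}^{1-\kappa}$.

\subsection{Non-convergence analysis}
For \eqref{eq:ex} we have $L_\rho=f(w)+(x+w+\mu)y+\frac\rho2y^2$. This is invariant under $(z,\mu)\mapsto(-z,-\mu)$, so each statement below has a mirror image.

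\begin{lem}[One outer iteration]
\label{lem:step}
Let $\rho^\kappa\ge\gamma$, $\epsilon\le K/\rho$, $|\mu|\le3D$ and $\tau:=K\rho^{-\kappa}$. Let $(x,w,y)$ pass the inner test for \eqref{eq:ex} with data $(\mu,\rho,\epsilon)$, and put $\mu^+:=\mu+\rho y$.
\begin{itemize}
\item[(a)] $|x+w+\mu^+|\le\epsilon$, $|\mu^+|\le3D$ and $|f'(w)|\le|y|+\epsilon$.
\item[(b)] If $x=D$ and $w+\mu\ge0$, then $y<0$ and $\mu^+\le-D-4\tau$.
\item[(c)] If $\mu\ge D+4\tau$ and $\rho\epsilon\le\tau$, then $x=D$.
\end{itemize}
\end{lem}
\begin{proof}
Note that $\rho\ge1$ and $\epsilon\le\tau\le K$. The test holds for each coordinate separately. Hence
\begin{align}
\label{eq:coord}
x<D~\Rightarrow~y\ge-\epsilon,\qquad w<D~\Rightarrow~f'(w)+y\ge-\epsilon.
\end{align}

(a) If $y=7D$, then $\partial_yL_\rho\ge2D>\epsilon$ and the normal cone in $y$ is $[0,\infty)$, so the test fails. The case $y=-7D$ is symmetric. Thus $y$ is interior and $|x+w+\mu^+|=|\partial_yL_\rho|\le\epsilon$, which gives $|\mu^+|\le3D$. The last bound follows from \eqref{eq:coord} for $w\le0$, and by symmetry for $w\ge0$.

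(b) By (a), $\rho y\le\epsilon-x-w-\mu\le K-D<0$, so $-y-\epsilon\ge(D-2K)/\rho$. If $w<D$, then \eqref{eq:coord} and subadditivity of the $\kappa$-th power give
\begin{align*}
w\ge(D-2K)^\kappa\rho^{-\kappa}\ge(D^\kappa-2K)\rho^{-\kappa}=5\tau.
\end{align*}
If $w=D$, then $w\ge5\tau$ as well. Therefore $\mu^+\le\epsilon-D-w\le-D-4\tau$.

(c) Suppose that $x<D$. By \eqref{eq:coord}, $e:=y+\epsilon\ge0$ and
\begin{align*}
-w\le\gamma e^\kappa=\gamma\rho^{-\kappa}(\rho e)^\kappa\le\gamma\rho^{-\kappa}(1+\rho e)\le\tau+\rho e.
\end{align*}
It follows that $x+w+\mu^+\ge4\tau-(\tau+\rho e)+\rho(e-\epsilon)\ge2\tau>\epsilon$, which contradicts (a).
\end{proof}

\begin{theo}[Oscillation for every inner solver]
\label{th:osc}
Let $\theta\in[1/2,1)$ be rational and let $\Gamma_k\le K$ for all $k$, where $K\ge1$. Apply Algorithm \ref{alg:out} to \eqref{eq:ex} with $\gamma=1$ and $\mu_0\in[D+4K,3D]$. For every $z_0$, whichever points passing the test are returned, we have for all $k\ge0$
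\begin{align}
x_{k+1}=(-1)^kD,\qquad|\mu_k|\le3D,\qquad2D\le\rho_k|y_{k+1}|\le6D.
\end{align}
\end{theo}
\begin{proof}
Let $\tau_k:=K\rho_k^{-\kappa}$. This sequence is non-increasing, and $\rho_k\epsilon_k\le\tau_k\le K$. We claim that $D+4\tau_k\le(-1)^k\mu_k\le3D$, which is true for $k=0$. Suppose that it holds at $k$, which by symmetry we take even. Lemma \ref{lem:step}(c) gives $x_{k+1}=D$. Since $w_{k+1}+\mu_k\ge0$, parts (a) and (b) give the claim at $k+1$. Finally, $\rho_ky_{k+1}=\mu_{k+1}-\mu_k$.
\end{proof}

\begin{rk}
Theorem \ref{th:osc} covers the original rule for all $\rho_0$, $\beta$ and $\epsilon_0$. Any prescribed $\mu_0$ is handled by adding $(2D-\mu_0)y$ to the cost. The proof only uses that $\rho_k\ge1$ is non-decreasing, and it is unaffected by projecting the multipliers onto an interval containing $[-3D,3D]$. There is no conflict with Theorem 1 of \cite{hj2014}, because the solutions of \eqref{eq:ex} are not isolated.
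\end{rk}

\section{Inner loop: Proximal BCD with early stopping}
\label{sec:inn}
We now show that the order $\rho_k^{-1/\theta}$ in Theorem \ref{th:osc} cannot be improved, and then locate the threshold for local stability.

\subsection{Algorithm description}
For given $(\mu,\rho)$, write $L:=L_\rho(\cdot,\mu)$ and $g(u):=\chi(u,\mu+\rho H(u))$. Algorithm \ref{alg:inn} performs the sweeps of \cite{hj2014}, with $M_i^l$ standing for the sum of the Hessian model and the proximal term. The inner loop of \cite{hj2014} is written with a test on the step length. Here it stops at the first iterate that passes the test required by Algorithm \ref{alg:out}.

\begin{algorithm}[h!]
\caption{\label{alg:inn}Proximal BCD with early stopping}
\begin{algorithmic}
\State \textbf{Input:} warm start $p\in\Zcal$, multiplier $\mu$, penalty $\rho\ge1$, tolerance $\epsilon>0$.
\State $u^0\leftarrow p$, $l\leftarrow0$
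\While{$g(u^l)>\epsilon$}
\For{$i=1,\ldots,N$}
\State $q_i\leftarrow\nabla_iL(u_1^{l+1},\ldots,u_{i-1}^{l+1},u_i^l,\ldots,u_N^l)$
\State $u_i^{l+1}\leftarrow\argm_{v\in\Zcal_i}~q_i^\top(v-u_i^l)+\frac12(v-u_i^l)^\top M_i^l(v-u_i^l)$
\EndFor
\State $l\leftarrow l+1$
\EndWhile
\State \textbf{Output:} $u^T$, where $T:=l$ is the number of sweeps.
\end{algorithmic}
\end{algorithm}

\begin{ass}[Step sizes]
\label{ass:step}
There are constants $\underline c,\bar c>0$ such that every $M_i^l$ is symmetric, with eigenvalues that lie in $[\underline c\rho,\bar c(\rho+\|\mu\|)]$ and are at least $\max_{\Zcal}\|\nabla_{ii}^2L\|$.
\end{ass}
The bound $\underline c\rho$ is an addition to the hypotheses of \cite{hj2014}, whose experiments use Hessian models equal to $30\rho$ times the identity. From now on, Assumptions \ref{ass:data} and \ref{ass:step} are in force, and a \emph{run} means Algorithm \ref{alg:out} with Algorithm \ref{alg:inn} started at $p=z_k$.

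\begin{definition}[Stability]
A KKT pair is \emph{stable} if, for each of its neighbourhoods, every run with $(z_0,\mu_0)$ close enough to the pair keeps $(z_k,\mu_k)$ in that neighbourhood and converges to a KKT pair. A regular local minimiser is stable if the pair it forms with its multiplier is stable.
\end{definition}

\subsection{Convergence analysis}
Put $d_l:=\|u^l-u^{l-1}\|$ and $g_l:=g(u^l)$. The first two inequalities below are the sufficient decrease and relative error conditions of \cite{att2013,hj2014}, with their dependence on $\rho$ made explicit.

\begin{lem}[One sweep]
\label{lem:sweep}
For $\mu$ in a bounded set, there are $c,C>0$, independent of $\mu$ and $\rho$, such that for $1\le l\le T$
\begin{align}
\label{eq:sweep}
L(u^{l-1})-L(u^l)\ge c\rho d_l^2,\qquad g_l\le C\rho d_l,\qquad\rho d_l\le Cg_{l-1}.
\end{align}
In particular, $d_l\ge\epsilon/(C\rho)$ for $1\le l<T$, and $T$ is finite.
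\end{lem}
\begin{proof}
The gradient $\nabla L$ is $C\rho$-Lipschitz on $\Zcal$. Let $\Delta_i:=u_i^l-u_i^{l-1}$, and let $q_i,M_i$ be the data of this update. Optimality gives $-q_i-M_i\Delta_i\in\Ncal_{\Zcal_i}(u_i^l)$. As $\|\nabla_iL(u^l)-q_i-M_i\Delta_i\|\le C\rho d_l$, the second inequality follows. The inclusion also gives
\begin{align}
\label{eq:block}
\Delta_i^\top M_i\Delta_i\le-q_i^\top\Delta_i.
\end{align}
By Taylor's formula and Assumption \ref{ass:step}, the update therefore lowers $L$ by at least $\frac12\Delta_i^\top M_i\Delta_i$, which proves the first inequality. Since $\Delta_i$ is a feasible direction at $u_i^{l-1}$, we have $-\nabla_iL(u^{l-1})^\top\Delta_i\le g_{l-1}\|\Delta_i\|$. Thus \eqref{eq:block} yields $\underline c\rho\|\Delta_i\|\le g_{l-1}+C\rho\sum_{j<i}\|\Delta_j\|$, and the third inequality follows by induction on $i$.
\end{proof}

Fix a KKT pair $(z^\ast,\mu^\ast)$ with exponent $\theta$ and $z^\ast$ regular, and normalise $J(z^\ast)=0$. Let $I$ be the active set at $z^\ast$ and $P(z):=[\nabla H(z)^\top~A_I^\top]$. Near $z^\ast$, the least-squares multipliers
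\begin{align*}
(\hat\mu(z),\hat\lambda(z)):=-\big(P(z)^\top P(z)\big)^{-1}P(z)^\top\nabla J(z)
\end{align*}
are Lipschitz, and $\hat\mu(z^\ast)=\mu^\ast$. Choose a closed ball $U$ centred at $z^\ast$ on which $P$ has full column rank and the constraints outside $I$ are inactive, and such that \eqref{eq:loj} holds at $(z,\hat\mu(z))$ for $z\in U\cap\Zcal$. If $z^\ast$ is a local minimiser, we also require $J\ge0$ at the feasible points of $U$. If $z\in U\cap\Zcal$ and the normal vector $A_I^\top\lambda$ attains the distance $\chi(z,\nu)$, then multiplying $\nabla J(z)+P(z)(\nu,\lambda)$ by $(P^\top P)^{-1}P^\top$ gives
\begin{align}
\label{eq:ls}
\|\nu-\hat\mu(z)\|+\|\lambda-\hat\lambda(z)\|\le C\chi(z,\nu).
\end{align}

The next three lemmas concern one call of Algorithm \ref{alg:inn} for which there is a number $s$ with
\begin{align}
\label{eq:setting}
\|p-z^\ast\|\le\delta,\qquad\max\{\sigma(p,\mu),\epsilon\}\le s\le\delta.
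\end{align}
Here $\delta\le1$ is smaller than the radius of $U$, so $\mu$ is bounded by \eqref{eq:ls}. In these lemmas, all constants depend only on the NLP, the pair, $\theta$, $\underline c$ and $\bar c$. The generic constants $c,C$ may change from line to line.

Let $S_l:=s+d_1+\dots+d_l$, so that $\|u^l-z^\ast\|\le\delta+S_l$. We have $g_0\le\chi(p,\mu)+C\rho\|H(p)\|$, and \eqref{eq:sweep} gives $d_1\le Cg_0/\rho$ and $d_{l+1}\le Cd_l$. Hence
\begin{align}
\label{eq:growth}
g_0\le C\rho s,\qquad S_l\le CS_{l-1}.
\end{align}
Let $\nu^l:=\mu+\rho H(u^l)$, and let $\lambda$ and $\lambda^l$ be the non-negative complementary multipliers attaining $\chi(p,\mu)$ and $g_l=\chi(u^l,\nu^l)$. If $u^l\in U$, then \eqref{eq:ls} at $p$ and at $u^l$ gives
\begin{align}
\label{eq:mult}
\|\nu^l-\hat\mu(u^l)\|\le Cg_l,\qquad\|\mu-\hat\mu(u^l)\|\le CS_l,\qquad\rho\|H(u^l)\|+\|\lambda^l-\lambda\|\le C(g_l+S_l).
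\end{align}

The initial residual $g_0$ may be of order $\rho s$. We first show that it is brought down to order $s$ along a path of length $O(s)$, however the active set changes.

\begin{lem}[Initial transient]
\label{lem:trans}
There exists $R\ge1$ such that, if \eqref{eq:setting} holds with $\delta$ small enough, the first index $l_0$ with $g_{l_0}\le R^2s$ satisfies $l_0\le T$ and $S_{l_0}\le Rs$.
\end{lem}
\begin{proof}
We have $l_0\le T$ because $\epsilon\le s$. In this proof, no constant depends on $R$. Suppose that $S_{l_0}>Rs$, and let $\bar l\in[1,l_0]$ be the first index with $S_{\bar l}>Rs$. By \eqref{eq:growth}, $S_{\bar l}\le CRs$, so $u^0,\ldots,u^{\bar l}\in U$ if $\delta$ is small in terms of $R$. By complementarity at $p$,
\begin{align*}
E(u):=\lambda^\top A_I(p-u)+\frac\rho2\|H(u)\|^2=\sum_{i\in I}\lambda_i(b_i-A_iu)+\frac\rho2\|H(u)\|^2\ge0\quad\text{on }\Zcal.
\end{align*}
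Since $\|\nabla_z\ell(p,\mu)+A_I^\top\lambda\|\le s$, Taylor's formula for $\ell(\cdot,\mu)$ gives
\begin{align}
\label{eq:taylor}
|L(u^l)-\ell(p,\mu)-E(u^l)|\le CS_l^2\le CR^2s^2\qquad(l\le\bar l).
\end{align}

Let $G_j:=2^{-j}g_0$, and let $n_j$ be the first index $l$ such that $g_l\le G_j$ or $l=\bar l$. Then $n_0=0$, and $n_j=\bar l$ for large $j$ because $g_l>R^2s$ for $l<\bar l$. Consider any $j$ with $n_j<\bar l$. Then
\begin{align*}
G_j\ge g_{n_j}>R^2s\ge S_{n_j}.
\end{align*}
If constraint $i$ is inactive at $u^{n_j}$, then $\lambda_i^{n_j}=0$, so \eqref{eq:mult} gives $\lambda_i\le C_0G_j$ for a constant $C_0$. The active constraints contribute nothing to $E(u^{n_j})$. Also $\rho\|H(u^{n_j})\|\le CG_j$. Therefore
\begin{align}
\label{eq:E}
E(u^{n_j})\le C\omega_jG_jS_{n_j}+CG_j^2/\rho,\qquad\omega_j:=\sum_{i:\,\lambda_i\le C_0G_j}\lambda_i/G_j.
\end{align}
For each $i$ the terms form a geometric sequence in $j$ bounded by $C_0$, so $\sum_j\omega_j\le2C_0|I|$.

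For $n_j<l<n_{j+1}$ we have $G_j/2<g_l\le C\rho d_l$, hence $d_l\le C\rho d_l^2/G_j$. For $l=n_{j+1}$ we use $d_l\le G_j/\rho+\rho d_l^2/G_j$, which always holds. Summing and applying \eqref{eq:sweep}, \eqref{eq:taylor} and \eqref{eq:E}, we obtain
\begin{align*}
S_{n_{j+1}}\le S_{n_j}+\frac{G_j}\rho+C\,\frac{L(u^{n_j})-L(u^{n_{j+1}})}{G_j}
\le(1+C\omega_j)S_{n_j}+C\frac{G_j}\rho+C\frac{R^2s^2}{G_j}.
\end{align*}
Over the indices $j$ considered, $\sum_jG_j/\rho\le2g_0/\rho\le Cs$. Moreover $\sum_jR^2s^2/G_j\le2s$, since all these $G_j$ exceed $R^2s$. Iterating the recursion from $S_0=s$ gives $S_{\bar l}\le C's$, with $C'$ independent of $R$. Taking $R\ge C'$ yields a contradiction.
\end{proof}

After the transient, we use a merit function from which the hill described in Section \ref{sec:intro} has been removed. Like the penalty function of Fletcher \cite{fle1970}, it is built on least-squares multipliers. For $u^l\in U$, its value is
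\begin{align}
\label{eq:merit}
t_l:=L(u^l)+\frac1{2\rho}\|\mu-\hat\mu(u^l)\|^2=\ell(u^l,\hat\mu(u^l))+\frac1{2\rho}\|\nu^l-\hat\mu(u^l)\|^2.
\end{align}
The identity follows by expanding the last square. Let $\varphi(t):=\sgn(t)|t|^{1-\theta}$.

\begin{lem}[Merit function]
\label{lem:merit}
Assume \eqref{eq:setting} and $u^l\in U$. Then
\begin{align}
\label{eq:kl}
|t_l|^\theta\le C(g_l+S_l/\rho).
\end{align}
If $l\ge1$ and $u^{l-1}\in U$ as well, then
\begin{align}
\label{eq:dec}
t_{l-1}-t_l\ge c\rho d_l^2-Cd_lS_l/\rho,
\end{align}
and, for some constants $c_1,C_1>0$,
\begin{align}
\label{eq:len}
S_l/\rho\le c_1g_l\quad\Rightarrow\quad d_l\le C_1\big(\varphi(t_{l-1})-\varphi(t_l)\big).
\end{align}
\end{lem}
\begin{proof}
By \eqref{eq:mult}, $\sigma(u^l,\hat\mu(u^l))\le C(g_l+S_l/\rho)$, and the last term of \eqref{eq:merit} is at most $Cg_l^2/\rho$. Since $g_l\le\|\nabla L(u^l)\|\le C\rho$ and $0\le2\theta-1\le\theta$, we have $(g_l^2/\rho)^\theta\le Cg_l$. Thus \eqref{eq:loj} gives \eqref{eq:kl}. By \eqref{eq:mult} and Lipschitz continuity, $\|\mu-\hat\mu\|^2$ changes by at most $Cd_lS_l$ between $u^{l-1}$ and $u^l$. With \eqref{eq:sweep}, this gives \eqref{eq:dec}.

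Now let $S_l/\rho\le c_1g_l$. Then $0<S_l/\rho\le Cc_1\rho d_l$. For $c_1$ small, \eqref{eq:dec} gives $h:=t_{l-1}-t_l\ge c\rho d_l^2$, and \eqref{eq:kl} gives $|t_l|^\theta\le C\rho d_l\le Ch/d_l$. As $2(1-\theta)\le1$ and $d_l$ is at most the diameter of $\Zcal$, we also have $h^{1-\theta}\ge cd_l$, that is, $h^\theta\le Ch/d_l$. Hence $|t|^\theta\le Ch/d_l$ on $[t_l,t_{l-1}]$, and
\begin{align*}
\varphi(t_{l-1})-\varphi(t_l)=(1-\theta)\int_{t_l}^{t_{l-1}}|t|^{-\theta}\,dt\ge cd_l.
\end{align*}
\end{proof}

\begin{lem}[Length of one inner loop]
\label{lem:length}
There exist $\delta,K_0,C_2>0$ with the following property. Assume \eqref{eq:setting}, $\rho\epsilon\ge K_0s^\kappa$ and
\begin{align}
\label{eq:floor}
L(u^l)\ge-\delta\quad\text{for all $l\le T$ with $u^l\in U$.}
\end{align}
Then $\mu^+:=\mu+\rho H(u^T)$ satisfies $S_T+\|\mu^+-\mu\|\le C_2s^\kappa$ and $\sigma(u^T,\mu^+)\le2\epsilon$.
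\end{lem}
\begin{proof}
The constant $R$ is now fixed. The constants $C$ below do not depend on $\delta$ or $K_0$. We first prove that $u^T\in U$ and $S_T\le Cs^\kappa$. For small $\delta$, Lemma \ref{lem:trans} gives $u^{l_0}\in U$ and $S_{l_0}\le Rs\le Rs^\kappa$, which settles the case $l_0=T$. By \eqref{eq:kl}, $|t_{l_0}|^\theta\le Cs$, so $\varphi(t_{l_0})\le Cs^\kappa$. We show by induction that, for $l_0\le l<T$,
\begin{align}
\label{eq:ind}
u^l\in U,\qquad S_l\le Rs+C_1\big(\varphi(t_{l_0})-\varphi(t_l)\big).
\end{align}
This holds at $l_0$. Suppose that it holds at $l-1$, where $l_0<l\le T$, and put
\begin{align*}
\xi:=\max\big\{s,\ (\max\{-t_{l-1},0\})^\theta\big\}.
\end{align*}
By \eqref{eq:ind}, \eqref{eq:growth} and $\rho\epsilon\ge K_0s^\kappa$,
\begin{align}
\label{eq:xi}
S_l\le C\xi^\kappa,\qquad S_l/\rho\le(C/K_0)\,\epsilon\,(\xi/s)^\kappa.
\end{align}
Since $t_{l-1}\ge L(u^{l-1})\ge-\delta$, we have $\xi\le\delta^\theta$. Hence $u^l\in U$ if $\delta$ is small.

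Suppose that $\xi>s$, so that $t_{l-1}=-\xi^{1+\kappa}$. As $\epsilon\le s$, \eqref{eq:xi} gives $S_l/\rho\le C\xi/K_0$ and $d_lS_l/\rho\le C|t_{l-1}|/K_0$. For $K_0$ large, \eqref{eq:dec} yields $t_l\le t_{l-1}/2<0$. Then \eqref{eq:kl} gives $\xi\le2|t_l|^\theta\le Cg_l+C\xi/K_0$, so $\xi\le Cg_l$ for $K_0$ large. If instead $\xi=s$, then $S_l/\rho\le C\epsilon/K_0$. In both cases,
\begin{align}
\label{eq:both}
S_l/\rho\le(C/K_0)\max\{\epsilon,g_l\},\qquad\xi\le C\max\{s,g_l\}.
\end{align}

If $l<T$, then $g_l>\epsilon$, because the loop has not stopped. For $K_0$ large, \eqref{eq:both} gives the premise of \eqref{eq:len}, and \eqref{eq:ind} follows at $l$. If $l=T$, then $g_l\le s$, so $\xi\le Cs$ and $S_T\le Cs^\kappa$ by \eqref{eq:xi}.

Finally, \eqref{eq:mult} gives $\|\mu^+-\mu\|=\rho\|H(u^T)\|\le Cs^\kappa\le C\rho\epsilon/K_0$. Thus $\|H(u^T)\|\le\epsilon$ for $K_0$ large, while $\chi(u^T,\mu^+)=g_T\le\epsilon$.
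\end{proof}

We can now pass to the outer sequence. Let $T_k$ be the number of sweeps in outer iteration $k$.

\begin{theo}[Convergence of the whole sequence]
\label{th:conv}
Let $\sum_k\epsilon_k^\kappa<\infty$, $\Gamma_k\to\infty$ and $\Lambda_k\to\infty$, and consider a run with bounded $\{\mu_k\}$. Every limit point $(z^\ast,\mu^\ast)$ of $\{(z_k,\mu_k)\}$ is a KKT pair. If one of them has exponent $\theta$ and $z^\ast$ regular, the whole sequence converges to it, and for large $k$
\begin{align}
\label{eq:rates}
\|z_{k+1}-z_k\|+\|\mu_{k+1}-\mu_k\|\le C\epsilon_{k-1}^\kappa,\qquad
\sigma(z_{k+1},\mu_{k+1})\le2\epsilon_k,\qquad
T_k\le1+C\rho_k\epsilon_{k-1}^\kappa/\epsilon_k.
\end{align}
\end{theo}
\begin{proof}
By the multiplier update, $\|H(z_k)\|\le B/\rho_k$ for some $B$. Thus $\sigma(z_k,\mu_k)\le\bar s_k:=\epsilon_{k-1}+B/\rho_k\to0$. As the normal cone has a closed graph, all limit points are KKT pairs. Fix one as in the statement, with $J(z^\ast)=0$.

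The values $v_k:=L_{\rho_k}(z_{k+1},\mu_k)$ satisfy $v_k-J(z_{k+1})\to0$. The warm start and the descent property give
\begin{align*}
v_{k+1}\le L_{\rho_{k+1}}(z_{k+1},\mu_{k+1})=v_k+\tfrac12(\rho_k+\rho_{k+1})\|H(z_{k+1})\|^2\le v_k+B^2/\rho_{k+1}.
\end{align*}
Since $\sum_k1/\rho_k<\infty$, the sequence $v_k$ converges, and its limit must be $J(z^\ast)=0$. Every inner iterate of iteration $k$ has value at least $v_k$, so \eqref{eq:floor} holds for large $k$. Moreover,
\begin{align*}
\bar s_k^\kappa/(\rho_k\epsilon_k)\le1/\Lambda_k+B^\kappa/\Gamma_k\to0.
\end{align*}

Choose $k_0$ with $\|z_{k_0}-z^\ast\|\le\delta/2$, and set $s_{k_0}:=\bar s_{k_0}$ and $s_k:=2\epsilon_{k-1}$ for $k>k_0$. If $k_0$ is large enough, then for all $k\ge k_0$ we have \eqref{eq:floor} and
\begin{align}
\label{eq:capture}
\epsilon_k\le s_k\le\delta,\qquad\rho_k\epsilon_k\ge K_0s_k^\kappa,\qquad C_2\sum_{j\ge k_0}s_j^\kappa\le\delta/2.
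\end{align}
By induction, Lemma \ref{lem:length} applies with $s=s_k$ at every $k\ge k_0$. Indeed, its conclusions up to iteration $k$ give $\sigma(z_{k+1},\mu_{k+1})\le s_{k+1}$ and $\|z_{k+1}-z^\ast\|\le\delta$. This proves the first two bounds in \eqref{eq:rates}, so the sequence has finite length and converges. The third bound follows from $S_T\le C_2s_k^\kappa$ and the last statement of Lemma \ref{lem:sweep}.
\end{proof}

\begin{theo}[Stability]
\label{th:stab}
Let $z^\ast$ be a regular local minimiser whose KKT pair has exponent $\theta$. There is a constant $\bar\Lambda$, independent of $\rho_0$, $\beta$ and $\{\epsilon_k\}$, such that $z^\ast$ is stable whenever $\sum_k\epsilon_k^\kappa<\infty$ and $\liminf_k\Lambda_k>\bar\Lambda$.
\end{theo}
\begin{proof}
Take $\bar\Lambda:=2K_0$ and $s_k:=2\epsilon_{k-1}$. As $J\ge0$ at the feasible points of $U$, compactness gives $L_\rho(\cdot,\mu)\ge-\delta$ on $U\cap\Zcal$ for large $\rho$, uniformly over the bounded set of multipliers allowed by \eqref{eq:setting}. Fix $k_0\ge1$ so large that this and \eqref{eq:capture} hold for all $k\ge k_0$. By the induction in the previous proof, any run with $\|z_{k_0}-z^\ast\|\le\delta/2$ and $\|H(z_{k_0})\|\le\epsilon_{k_0-1}$ converges to a KKT pair. After iteration $k_0$ it moves by at most $C_2\sum_{j\ge k_0}s_j^\kappa$, which can be made arbitrarily small by the choice of $k_0$.

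It remains to show, for each fixed $k<k_0$, that $(z_{k+1},\mu_{k+1})\to(z^\ast,\mu^\ast)$ as $(z_k,\mu_k)\to(z^\ast,\mu^\ast)$. Suppose that a first sweep is made from $p=z_k$. The vector $q_i^\ast:=\nabla_i\ell(z^\ast,\mu^\ast)$ satisfies $(q_i^\ast)^\top(u_i^1-z_i^\ast)\ge0$. Hence \eqref{eq:block} gives
\begin{align*}
\underline c\|\Delta_i\|^2\le C\|q_i-q_i^\ast\|+C\|p-z^\ast\|.
\end{align*}
By induction on $i$, $q_i\to q_i^\ast$ and $\Delta_i\to0$. Thus $g_1\le C\rho_kd_1\le\epsilon_k$ eventually. So at most one sweep is made, its length tends to zero, and $H(z_{k+1})\to0$.
\end{proof}

\subsection{Instability analysis}
The condition on $\Lambda_k$ cannot be replaced by a bound that is independent of the NLP. The proof uses the following property of the sweeps.

\begin{lem}[Invariant boxes]
\label{lem:box}
For \eqref{eq:ex}, let $|\bar x|\le D$, $-D\le\bar w\le0$ and $\bar x+\bar w+\mu\ge0$. Every block update of Algorithm \ref{alg:inn} maps $\{z\in\Zcal\,|\,x\ge\bar x,\ w\ge\bar w,\ y\le0\}$ into itself.
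\end{lem}
\begin{proof}
Let $M$ be the scalar used in the update. Before projection onto the bounds, the new values of $x$, $w$ and $y$ are respectively
\begin{align*}
x-\frac yM\ge\bar x,\qquad
w-\frac{f'(w)+y}M\ge\bar w-\frac{f'(\bar w)}M\ge\bar w,\qquad
\Big(1-\frac\rho M\Big)y-\frac{x+w+\mu}M\le0.
\end{align*}
Here we used Assumption \ref{ass:step}: $M\ge\max_{[-D,D]}f''$ for the second agent and $M\ge\rho$ for the third. The projections preserve these inequalities.
\end{proof}

\begin{theo}[Instability of all minimisers]
\label{th:unstab}
Let $\theta\in[1/2,1)$ be rational and $\{\Lambda_k\}$ bounded. Then $\{\Gamma_k\}$ is bounded. Consider \eqref{eq:ex} with any $1\le\gamma\le K$ such that
\begin{align*}
\gamma(1-\beta^{-\kappa})>2\limsup_k\Lambda_k,\qquad K>\limsup_k\Gamma_k.
\end{align*}
Every neighbourhood of every KKT pair contains a non-empty open set of pairs $(z_0,\mu_0)$ from which $x_k$ eventually alternates between $D$ and $-D$.
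\end{theo}
\begin{proof}
The sequence $\rho_k\epsilon_k=\Lambda_k\epsilon_{k-1}^\kappa$ is bounded, hence so is $\Gamma_k=\Lambda_k(\beta\rho_{k-1}\epsilon_{k-1})^\kappa$. Thus $\rho_k\epsilon_k\to0$, and $\epsilon_k\le\epsilon_{k-1}/\beta$ for infinitely many $k$. Take such a $k$ so large that $\rho_k^\kappa\ge\gamma$, that $\Gamma_j\le K$ for all $j\ge k$, and that
\begin{align*}
W:=\gamma\epsilon_k^\kappa+2\rho_k\epsilon_k\le(\gamma\beta^{-\kappa}+2\Lambda_k)\epsilon_{k-1}^\kappa<\gamma\epsilon_{k-1}^\kappa<D.
\end{align*}
Pick $\bar w\in(-\gamma\epsilon_{k-1}^\kappa,-W)$ and $\bar x\in(-D,0)$. By increasing $k$ and choosing $\bar x$, the pair $((\bar x,\bar w,0),-\bar x-\bar w)$ can be placed arbitrarily close to any KKT pair with $x\le0$. By symmetry, it suffices to treat these.

At this pair, $\nabla_zL_\rho=(0,f'(\bar w),0)$ for every $\rho$, and $|f'(\bar w)|<\epsilon_{k-1}$. Increase the multiplier slightly, and then decrease $y$ by a much smaller amount. With $\mu_j:=\mu_0+(\rho_0+\dots+\rho_{j-1})y_0$, the resulting pair $(z_0,\mu_0)$ satisfies
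\begin{gather*}
x_0<0,\qquad w_0<-W,\qquad y_0<0,\qquad x_0+w_0+\mu_k>0,\qquad|\mu_k|<3D,\\
\|\nabla_zL_{\rho_j}(z_0,\mu_j)\|<\epsilon_j\quad(j<k).
\end{gather*}
These conditions are open. Under them, no sweep is made before iteration $k$, so $z_k=z_0$ and $\mu_0,\ldots,\mu_k$ are the multipliers of the run.

Write $z_{k+1}=(x,w,y)$. Lemma \ref{lem:box} gives $x\ge x_0$, $w\ge w_0$ and $y\le0$. If $x<D$, then \eqref{eq:coord} and Lemma \ref{lem:step}(a) give
\begin{align*}
w-w_0\le x+w+\mu_k\le\epsilon_k-\rho_ky\le2\rho_k\epsilon_k.
\end{align*}
Then $w<-\gamma\epsilon_k^\kappa$, so $f'(w)+y<-\epsilon_k$, contradicting \eqref{eq:coord}. Hence $x=D$. As $w+\mu_k>-x_0>0$, Lemma \ref{lem:step} gives $-3D\le\mu_{k+1}\le-D-4K\rho_k^{-\kappa}$. The induction in the proof of Theorem \ref{th:osc} now runs from iteration $k+1$.
\end{proof}

\begin{cor}[Exact thresholds]
\label{cor:main}
Let $\theta\in[1/2,1)$ be rational, and fix a power rule with exponent $a>0$.
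\begin{itemize}
\item[(i)] All runs with bounded multipliers converge, on all NLPs in $\Pcal_\theta$, if and only if $a\theta<1$.
\item[(ii)] All local minimisers of all NLPs in $\Pcal_\theta$ are stable if and only if $a(2\theta-1)<\theta$.
\end{itemize}
\end{cor}
\begin{proof}
The series $\sum_k\epsilon_k^\kappa$ converges. If $a\theta<1$ then $\Gamma_k\to\infty$, and otherwise $\Gamma_k$ is bounded. If $a(2\theta-1)<\theta$ then $\Lambda_k\to\infty$, and otherwise $\Lambda_k$ is bounded. The first condition implies the second, since $2\theta-1<\theta^2$. Part (i) now follows from Theorems \ref{th:osc} and \ref{th:conv}, and part (ii) from Theorems \ref{th:stab} and \ref{th:unstab}.
\end{proof}

\begin{rk}
For $a\le1$, no knowledge of $\theta$ is needed. By Remark \ref{rk:exp}, every run with bounded multipliers and one regular limit point converges, and every regular local minimiser is stable. Both statements fail on a polynomial NLP for each $a>1$, as one sees by taking $m$ even and large. For general tolerance sequences, the theorems are not a complete classification: for instance, they do not decide the case where the ratios are unbounded without tending to infinity.
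\end{rk}

\begin{rk}
For $\theta=1/2$, the original rule has $\Lambda_k=\beta$ and lies exactly on the stability threshold. Every regular local minimiser with this exponent, isolated or not, is stable once $\beta$ is large enough. Yet each $\beta$ fails on some quadratic program \eqref{eq:ex}. For $\theta=3/4$, the single quartic program with $\gamma=K=1$ has no stable minimiser, whatever $\rho_0$, $\beta$ and $\epsilon_0$ are.
\end{rk}

\section{Quadratic example}
\label{sec:ex}
With $\theta=1/2$, $\gamma=1$ and $K=10$, NLP \eqref{eq:ex} reads
\begin{align}
\label{eq:qp}
\minimise_{x,w,y}~\tfrac12w^2+(x+w)y\quad\text{s.t.}\quad y=0,\quad|x|\le70,\quad|w|\le70,\quad|y|\le490.
\end{align}
We fix $\mu_0=140$, $\rho_0=10$, $\epsilon_0=0.1$ and any $z_0\in\Zcal$. Although both limit points of an oscillating run are optimal, the oscillation has a large cost in sweeps.

\begin{prop}[Number of sweeps]
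Let $\beta=3$, and let $\mathcal T(\eta)$ be the total number of sweeps made on \eqref{eq:qp} until $\sigma(z_{k+1},\mu_{k+1})\le\eta$ first holds. As $\eta\to0$, the power rule with $1\le a<2$ gives $\mathcal T(\eta)=O(\eta^{-1/a})$. The power rule with $a\ge2$ and the original rule give $\mathcal T(\eta)=\Omega(\eta^{-2})$.
\end{prop}
\begin{proof}
For $1\le a<2$, Lemma \ref{lem:step}(a) bounds the multipliers, so Theorem \ref{th:conv} applies. It gives $T_k=O(\rho_k)$ and $\sigma(z_{k+1},\mu_{k+1})=O(\rho_k^{-a})$. Summing the geometric series proves the first claim.

In the other cases $\Gamma_k\le\Gamma_0=10$; for the original rule this is because $\Gamma_{k+1}/\Gamma_k=9/\rho_k<1$. Theorem \ref{th:osc} and Lemma \ref{lem:step}(a) show that $|y_k|+|w_k|=O(1/\rho_k)$. Hence $L_{\rho_k}(\cdot,\mu_k)$ is $O(1/\rho_k)$ at both $z_k$ and $z_{k+1}$. By \eqref{eq:sweep}, the sweeps of iteration $k\ge1$ satisfy $\sum_ld_l^2=O(\rho_k^{-2})$, whereas $\sum_ld_l\ge140$. The Cauchy--Schwarz inequality gives $T_k=\Omega(\rho_k^2)$. Finally, $|y_{k+1}|\le\eta$ requires $\rho_k\ge140/\eta$.
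\end{proof}

In \cite{hj2014}, the update scheme of Conn, Gould and Toint \cite{con1991} is suggested as a globalisation. We take it with the parameters of Algorithm 17.4 in \cite{nw2006} and keep Algorithm \ref{alg:inn} as the inner solver. Starting from $\zeta_0=\rho_0^{-0.1}$, it proceeds as follows.
\begin{itemize}
\item If $\|H(z_{k+1})\|\le\zeta_k$, the multiplier is updated, $\rho_{k+1}=\rho_k$, $\epsilon_{k+1}=\epsilon_k/\rho_k$ and $\zeta_{k+1}=\zeta_k/\rho_k^{0.9}$.
\item Otherwise $\mu_{k+1}=\mu_k$, $\rho_{k+1}=100\rho_k$, $\epsilon_{k+1}=1/\rho_{k+1}$ and $\zeta_{k+1}=\rho_{k+1}^{-0.1}$.
\end{itemize}
This scheme loosens the tolerance after each penalty increase, but that does not remove the oscillation.

\begin{prop}[Conn--Gould--Toint updates]
On \eqref{eq:qp}, with the starting data above, this scheme gives $|x_k|=70$ for all $k\ge1$, and $x_k$ changes sign infinitely often.
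\end{prop}
\begin{proof}
We always have $\epsilon_k\le1/\rho_k$. Put $D=70$ and $\tau_k=10/\rho_k$. We claim that at each $k$, up to the symmetry, $D+4\tau_k\le\mu_k\le3D$ and one of the following holds: (A) $\rho_k\epsilon_k\le\tau_k$, or (B) $x_k=D$ and $y_k\le0$. For $k=0$, the claim holds with (A).

In case (A), Lemma \ref{lem:step}(c) gives $x_{k+1}=D$. In case (B), so does Lemma \ref{lem:box} with $\bar x=D$ and $\bar w=-D$. In both cases Lemma \ref{lem:step}(b) applies. If the multiplier is kept, then (B) holds at $k+1$. If it is updated, then $-3D\le\mu_{k+1}\le-D-4\tau_{k+1}$ and $\epsilon_{k+1}\le\rho_{k+1}^{-2}$, so (A) holds with the opposite sign.

Thus every multiplier update reverses the sign of $x$. If there were only finitely many updates, then $\rho_k\to\infty$ and eventually $|y_{k+1}|\le6D/\rho_k\le\rho_k^{-0.1}=\zeta_k$, which forces another update.
\end{proof}

\end{document}
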